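# A Short Proof of the Partition Facets of the Connected Facility Location Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leitner, Ljubić, Salazar-González and Sinnl determined when their 2+3 partition inequalities induce facets of the connected facility location polytope, for complete core and assignment graphs with at least three facilities and three customers. We give a short, self-contained proof of this characterization under the same assumptions. Splitting the slack into two nonnegative terms yields both validity and the necessity of the conditions. For sufficiency, one edge exchange and one leaf addition eliminate the tree, and only a small computation on facilities and customers remains. The same method gives the facet conditions for the 2+u partition inequalities and the aGSEC inequalities.

*Keywords:* Facets, partition inequalities, facility location, Steiner trees

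## 1. Introduction

An instance of the *connected facility location problem* (ConFL) has a set $I$ of facilities, a set $J$ of customers and a set $K$ of intermediate nodes. A solution opens some facilities, lets one open facility serve each customer, and links the open facilities by a tree. The tree may also contain closed facilities and intermediate nodes. The problem models telecommunication networks with a tree-star topology.

Formulations and exact algorithms can be found in [3, 6], and the related node-weighted Steiner tree polytope is studied in [1]. Leitner, Ljubić, Salazar-González and Sinnl investigated the ConFL polytope in [5] and its asymmetric version in [4]. Our subject is their characterization of the facet-inducing *2+3 partition inequalities* [5, Theorem 11]. The only proof we know is the original one. It compares eighteen solutions and several variants in seventeen steps, and it proves necessity by three separate domination arguments.

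Our proof rests on two observations.

- The slack of the inequality splits into a location term and a tree term, coupled only by a 0/1 function $\chi$. Both terms are nonnegative, which gives validity. In every excluded case $\chi$ is affine, which gives necessity.
- Although the inequality involves five classes of nodes, only two classes of edges matter, and a single argument handles each. Once the edge coefficients are eliminated, the remaining coefficients can be found without looking at any tree.

Several ingredients come from earlier work. As in [5], we use the indirect method [7] and the usual operations of exchanging an edge or adding a leaf. The first bound in (5) below is essentially [5, Lemma 4], the two values of $\chi$ are the two cases of the validity proof there, and our four types of solutions occur among those listed there. Orienting a tree away from a root is the standard device behind directed Steiner tree formulations [2]. We prove everything we use about the polytope, and need neither its dimension nor any known facet.

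Section 2 fixes the notation. Section 3 proves the main result, Theorem 2, and adapts the proof to the 2+u partition inequalities. Section 4 treats the aGSEC inequalities, the remaining new family of [5].

## 2. Notation

Let $S=I\cup K$. As in [5], we assume throughout that $|I|\ge3$ and $|J|\ge3$, that the core graph $(S,E_S)$ is complete, and that any facility may serve any customer.

A *solution* consists of a tree $T$ in the core graph, possibly a single node, a set of open facilities among the nodes of $T$, and an assignment of each customer to an open facility. It is encoded by a 0/1 vector $(x,y,z,a)$:

- $x_e=1$ if edge $e\in E_S$ is in $T$;
- $y_s=1$ if node $s\in S$ is in $T$;
- $z_i=1$ if facility $i\in I$ is open;
- $a_{ij}=1$ if facility $i\in I$ serves customer $j\in J$.

The ConFL polytope $\mathcal P$ is the convex hull of these vectors. For $H,L\subseteq S$, let $(H:L)$ be the set of edges with one end in $H$ and the other in $L$, and let $E(H)=(H:H)$. Expressions such as $x(F)$ and $y(H)$ denote sums over the given set. Every solution satisfies

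$$\sum_{i\in I}a_{ij}-1=0\qquad\forall j\in J,\tag{1}$$

$$x(E_S)-y(S)+1=0.\tag{2}$$

Given a valid inequality $g\ge0$, a solution is *tight* if it satisfies $g=0$.

## 3. Partition inequalities

We use the indirect method [7] in the following form.

**Lemma 1.** *Let $g$ be an affine function that is nonnegative on $\mathcal P$, zero at some solution and positive at another. Suppose that every affine function*

$$f=\alpha x+\beta y+\gamma z+\delta a+\lambda$$

*that vanishes at all tight solutions can be reduced to zero by subtracting multiples of $g$ and of the left-hand sides of (1) and (2). Then $g\ge0$ is facet-inducing for $\mathcal P$.*

*Proof.* The proper face $\mathcal P\cap\{g=0\}$ lies in some facet $\mathcal P\cap\{f=0\}$. By hypothesis $f=\rho g$ on $\mathcal P$ for some $\rho$, and $\rho\neq0$ because a facet is proper. So the two faces coincide. $\square$

After any such subtraction, $f$ still vanishes at all tight solutions. We keep the same names for the new function and its coefficients.

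### 3.1. 2+3 Partition Inequalities

Let $\hat I\subseteq I$, let $h:I\to J$ be injective, and let $K=K_1\cup K_2\cup K_3$ be a partition with $K_1\ne\emptyset$. The sets $K_2$ and $K_3$ may be empty. Put

$$B=I\setminus\hat I,\qquad W=K_1\cup K_2,\qquad m=|K_1|.$$

The 2+3 partition inequality [5, (15)] is

$$m\,z(\hat I)+m\sum_{b\in B}\big(a_{bh(b)}+y_b\big)+x(\hat I:W)+x(B:K_2)+x(K:W)\ \ge\ m+y(W).\tag{3}$$

The edges occurring in (3) form the set $D=(S:W)\setminus(B:K_1)$. We call all other edges *free*. Thus:

> (F) No free edge meets $K_2$, and every edge from $B$ to $S\setminus K_2$ is free.

The slack of (3) is

$$g=mp+x(D)-y(W),\qquad\text{where}\quad p=z(\hat I)+\sum_{b\in B}\big(a_{bh(b)}+y_b\big)-1.$$

For a solution, set $\chi=1$ if $T$ contains a node of $B$, and $\chi=0$ otherwise. Then

$$g=m\,(p-\chi)+\big(x(D)-y(W)+m\chi\big).\tag{4}$$

**Theorem 1** ([5, Theorem 10]). *Inequality (3) is valid for $\mathcal P$.*

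*Proof.* By (4), it suffices to show that every solution satisfies

$$p\ge\chi\qquad\text{and}\qquad x(D)\ge y(W)-m\chi.\tag{5}$$

An open facility contributes at least one to $p+1$, so $p\ge0$. If $T$ contains $b\in B$, then $y_b$ contributes one, and the facility $i$ serving $h(b)$ contributes another: through $a_{bh(b)}$ if $i=b$, and through $z_i$ or $y_i$ otherwise. Hence $p\ge\chi$.

Now root $T$ at an open facility. Each node of $W$ in $T$ has its own edge to its parent. This edge lies in $D$ unless the node is in $K_1$ and its parent is in $B$, which happens at most $m\chi$ times. $\square$

**Theorem 2** ([5, Theorem 11]). *Inequality (3) is facet-inducing for $\mathcal P$ if and only if $|I\setminus\hat I|\ge2$ and $\hat I\ne\emptyset$.*

*Proof. Sufficiency.* Let $|B|\ge2$ and fix $r\in\hat I$. The *location part* of a solution consists of $z$, $a$ and $(y_b)_{b\in B}$. We use the following four types, where $i\in\hat I$ and $b,b'\in B$ are distinct. Customers not mentioned may be served by any open facility.

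| Type | Nodes of $B$ in $T$ | Open facilities | Prescribed assignments | $p$ |
|---|---|---|---|---|
| $[i]$ | none | $i$ | none | 0 |
| $[b]$ | $b$ | $b$ | none | 1 |
| $[i,b]$ | $b$ | $i$, and possibly $b$ | $h(b)$ to $i$ | 1 |
| $[b,b']$ | $b,b'$ | $b,b'$ | $h(b)$ to $b'$, and $h(b')$ to $b$ | 1 |

A solution of type $[i]$ is tight when $x(D)=y(W)$, for example when $T$ is the single node $i$. A solution of any of the other three types is tight when $T$ contains $K_1$ and has only free edges, since then $g=m+0-m$. By (F), the star with center $b$ on $K_1$ and the named facilities is such a tree. So every location part in the table occurs in a tight solution. On the other hand, the one-node solution at $b$ has $g=m>0$.

Let $f$ be as in Lemma 1. We reduce it to zero in three steps.

**Step 1: free edges.** Take a solution of type $[b,b']$ whose tree is the star with center $b$ and leaf set $\{b'\}\cup\big(S\setminus(B\cup K_2)\big)$. It is tight. A free edge $\{s,t\}$ between two leaves can replace either $\{b,s\}$ or $\{b,t\}$, and the solution stays tight. Hence

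$$\alpha_{bs}=\alpha_{st}=\alpha_{bt}.$$

By (F), we may take $s=b'$ and any other leaf $t$. So all edges of the star have the same coefficient, and therefore so do all free edges between its nodes. In particular $\alpha_{rb}=\alpha_{rb'}$ for every pair $b,b'$, so this common value does not depend on the pair. Every free edge joins two nodes of some such star. Thus $\alpha$ is constant on the free edges, and we subtract a multiple of (2) to make it zero there.

Deleting a leaf $s\in S\setminus(B\cup W)$ from the star also preserves tightness. So now $\beta_s=0$ for all these nodes.

**Step 2: edges of $D$.** Let $\{s,w\}\in D$ with $w\in W$. Some tight solution contains $s$ but not $w$. Indeed, if $s\in B$, then $w\in K_2$ and a star from Step 1 will do. Otherwise, take type $[r]$ with the tree on the node set $\{r,s\}$, which is a single node if $s=r$.

Attaching $w$ as a leaf at $s$ raises both $x(D)$ and $y(W)$ by one, so the solution stays tight. Hence

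$$\alpha_{sw}=-\beta_w.$$

Any two nodes of $W$ are joined by an edge of $D$. Therefore $\beta$ has a single value $-\rho$ on $W$, and $\alpha=\rho$ on $D$. Subtract $\rho g$ from $f$. Now $\alpha=0$, and $\beta$ is zero outside $B$.

**Step 3: location parts.** The function $f$ now depends only on the location part, so it vanishes on every location part in the table.

Take any $i\in\hat I$, $b\in B$ and $j\ne h(b)$. Starting from $[i]$, first set $y_b=1$, then open $b$, and then reassign $j$ to $b$. Each change gives a location part of type $[i,b]$, so

$$\beta_b=0,\qquad\gamma_b=0,\qquad\delta_{bj}=\delta_{ij}.$$

As $h$ is injective and $|B|\ge2$, every customer $j$ has some $b\in B$ with $h(b)\ne j$. Hence all facilities have the same coefficient for $j$, except possibly a facility of $B$ that $h$ maps to $j$. Subtracting multiples of (1) leaves

$$f=\lambda+\sum_{i\in\hat I}\gamma_iz_i+\sum_{b\in B}\delta_{bh(b)}a_{bh(b)}.$$

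Type $[b,b']$ gives $\lambda=0$. Then type $[i]$ gives $\gamma_i=0$, and type $[b]$ gives $\delta_{bh(b)}=0$. So $f=0$, and Lemma 1 applies.

*Necessity.* If $B=\emptyset$, $B=\{b\}$ or $\hat I=\emptyset$, then $\chi$ agrees on all solutions with the affine function $0$, $y_b$ or $1$, respectively. So $p\ge\chi$ is a valid linear inequality. By (4) and (5), its face $\mathcal F'$ contains the face $\mathcal F$ induced by (3).

Opening all facilities gives $p\ge|I|-1>\chi$, so $\mathcal F'\ne\mathcal P$. Moreover, some solution has $p=\chi$ and $g>0$. If $B\ne\emptyset$, take the one-node solution at a node of $B$, which has $g=m$. If $B=\emptyset$, take a path $i,w,i'$ with $i,i'\in I$, $w\in K_1$ and only $i$ open, which has $g=1$. Thus $\mathcal F\subsetneq\mathcal F'\subsetneq\mathcal P$, and $\mathcal F$ is not a facet. $\square$

### 3.2. 2+u Partition Inequalities

Keep $\hat I$, $B$, $h$, $p$ and $\chi$ as above, and let $u\in K$. The 2+u partition inequality [5, (12)] is

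$$p+x(\hat I:K)\ge y_u.\tag{6}$$

**Theorem 3** ([5, Theorems 8 and 9]). *Inequality (6) is valid for $\mathcal P$. It is facet-inducing if and only if $|I\setminus\hat I|\ge2$ and $\hat I\ne\emptyset$.*

*Proof.* Put $K_1=W=\{u\}$, $K_2=\emptyset$ and $m=1$, but now let $D=(\hat I:K)$. The slack again has the form (4), and (F) holds. The bound $p\ge\chi$ is unchanged. If $T$ contains $u$ and avoids $B$, its path from $u$ to an open facility uses an edge of $D$. This gives the second bound in (5), and hence validity.

The proof of Theorem 2 now applies word for word, except for Step 2, which we replace as follows. For $i\in\hat I$ and $k\in K$, compare two solutions of type $[i]$: the single node $i$, and the path $i,k,u$ (just the edge $\{i,u\}$ if $k=u$). Both are tight. For $k\ne u$, Step 1 gives $\alpha_{ku}=\beta_k=0$. In either case $\alpha_{ik}=-\beta_u$. Adding $\beta_ug$ to $f$ therefore makes $\alpha=0$, and makes $\beta$ zero outside $B$, as Step 3 requires. $\square$

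## 4. aGSEC inequalities

For $H\subsetneq S$ with $|H|\ge2$ and for $j\in J$, the aGSEC inequality [5, (11)] is

$$x(E(H))\le y(H)-\sum_{i\in H\cap I}a_{ij}.\tag{7}$$

The next statement combines [5, Theorem 7] with the case $I\subseteq H$, which appears separately as [5, Theorem 4(c)]. We again eliminate the tree first.

**Theorem 4.** *For $H\subsetneq S$ with $|H|\ge2$, inequality (7) is valid for $\mathcal P$. It is facet-inducing if and only if $|H\cap I|\ge2$.*

*Proof.* The slack is $g=c-q$. Here $c=y(H)-x(E(H))$ counts the components of the forest that $T$ induces on $H$, and $q=\sum_{i\in H\cap I}a_{ij}$ indicates whether $j$ is served from $H$. If $q=1$ then $c\ge1$, which proves validity.

*Sufficiency.* Let $|H\cap I|\ge2$. A two-edge path joining two facilities of $H$ through a node outside $H$ has $g=1$. Let $f$ be as in Lemma 1.

Take distinct nodes $s,t$ such that $s\in H$ or $t\notin H$, and choose $r\in(H\cap I)\setminus\{t\}$. The tree on $\{r,s\}$ with only $r$ open is tight, and it stays tight when $t$ is attached at $s$. Hence $\alpha_{st}=-\beta_t$. So $\beta$ has one value $\beta'$ on $H$ and one value $\beta''$ on $S\setminus H$, while $\alpha$ equals $-\beta'$ on $E(H)$ and $-\beta''$ elsewhere. Subtracting multiples of (2) and of $g$ makes $\alpha=0$ and $\beta=0$.

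On a spanning star centered in $H$, every solution with $q=1$ is tight. Any facility can be opened or closed while another facility in $H$ serves all customers, so $\gamma=0$. With all facilities open, customer $j$ can be moved within $H\cap I$, and any other customer within $I$. Subtracting multiples of (1) thus leaves

$$f=\lambda+\sum_{i\in I\setminus H}\delta_{ij}a_{ij}.$$

All one-node solutions are tight. Those in $H$ give $\lambda=0$, and the others give $\delta_{ij}=0$. So Lemma 1 applies.

*Necessity.* Let $|H\cap I|\le1$. Choose distinct $s,t\in H$ with $H\cap I\subseteq\{s\}$, and choose $i\in I\setminus H$. Then $g=(c-y_s)+(y_s-q)$, and both terms are nonnegative on $\mathcal P$. With only $i$ open, the one-edge trees $\{i,s\}$ and $\{i,t\}$ give these terms the values $(0,1)$ and $(1,0)$. So the face of (7) lies strictly inside the proper face defined by $c=y_s$. $\square$

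## 5. Conclusions

For complete core and assignment graphs with at least three facilities and three customers, we have reproved the facet conditions for the three new families of inequalities in [5]. In each case, eliminating the edge coefficients first leaves a short computation on facilities and customers. For the partition inequalities, the proof also explains the conditions: when they fail, the indicator that the tree meets $I\setminus\hat I$ is affine, and the inequality is the sum of two valid inequalities.
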